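# The Smallest Gain for Sequential Retrieval in Input-Driven Hopfield Networks with Nearly Orthogonal Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-timescale input-driven Hopfield network, a slow layer drives transitions between memories through a reasoning matrix with gain $\kappa$. For the cyclic shift and the HardTanh activation, Betteti, Baggio and Zampieri derived the critical gain $4$ from a reduced map. We determine how far this value can be lowered by redesigning the reasoning matrix without increasing its spectral norm. We work with the full differential equations and nearly orthogonal binary memories. A trajectory that returns forever to $R\ge3$ memories requires $\kappa\ge R\sin(\pi/2R)$, up to an error that vanishes as the memories become orthogonal. This holds for every such matrix, every timescale ratio, and every odd 1-Lipschitz activation bounded by one. The bound is sharp. Take HardTanh, a fixed number $R$ of random memories, $N\to\infty$ neurons, and a timescale ratio below a small multiple of $1/\log N$. With probability tending to at least $1/2$, a perturbed square root of a signed shift then retrieves the memories in order, up to sign, at any fixed gain above the bound. The optimal critical gain for long cycles is therefore $\pi/2$.

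## 1 Introduction

Hopfield networks store patterns as stable equilibria (Hopfield, 1982). To recall a sequence, a network must also leave each pattern after reaching it. Kleinfeld (1986) and Sompolinsky and Kanter (1986) achieved this with slow asymmetric couplings. Herron et al. (2023) instead let slow feedback modulate the symmetric couplings, and found numerically that this makes retrieval more robust.

Betteti, Baggio and Zampieri (2026) gave an analytical treatment of this second mechanism, based on the input-driven plasticity (IDP) model of Betteti et al. (2025). They take the reasoning matrix to be the cyclic shift and reduce the dynamics to the map $Z\mapsto\kappa(1-1/Z)$, which sustains transitions only for $\kappa\ge4$. Betteti, Martin et al. (2026) extend the reduction to smooth activations, other saliency functions, and adjacency matrices of graphs with out-degree at most one. Their explicit smooth example has critical gain about $12.74$. In both works the threshold belongs to a prescribed matrix and is computed for the reduced dynamics.

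In this paper we ask which part of the threshold is imposed by the architecture itself. We optimize over all reasoning matrices whose norm is at most that of the shift. For $R\ge3$ nearly orthogonal memories, the answer is
$$
\kappa_R=R\sin\frac{\pi}{2R},\qquad \kappa_3=\tfrac32,\quad \kappa_4\approx1.531,\quad \kappa_{10}\approx1.564,\quad \kappa_R\uparrow\frac\pi2 .
$$
The lower bound (Theorem 1) assumes no separation of timescales, no periodicity and no order of retrieval. The matching construction (Theorem 2) uses HardTanh, weakly correlated memories and well-separated timescales. It needs no noise and no added coupling.

Several tools come from elsewhere. The square root of a shift is the half-sample delay of signal processing (Laakso et al., 1996). Our Lyapunov function is inspired by the contraction of three-dimensional volumes (Muldowney, 1990), and we estimate it with the averaging identity behind volume sampling (Deshpande et al., 2006). In the construction, small correlations between memories play the role of the weak directional bias of Herron et al. (2023).

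## 2 Retrieval: the model and the meaning of the gain

Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ be the memories. Set $M=N^{-1/2}[\xi^1,\dots,\xi^P]$ and let $C=M^\top M$ be their correlation matrix. Measure time in units of $\tau_z$ and put $\varepsilon=\tau_x/\tau_z$. The model of Betteti, Baggio and Zampieri (2026, Eq. 7) is
$$
\varepsilon\dot x=-x+\sum_{\mu=1}^P z_\mu^2\,m_\mu\,\xi^\mu,\qquad
\dot z=-z+\kappa A m,\qquad
m_\mu=\frac1N\sum_{i=1}^N\xi_i^\mu\,\psi(x_i).
\tag{1}
$$
Here $m_\mu$ is the overlap with memory $\mu$, $z_\mu^2$ is its saliency, and $A\in\mathbb R^{P\times P}$ is the reasoning matrix. We write $\Psi(x)=(\psi(x_i))_i$ and $B=\kappa A$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ denote the Euclidean, spectral and trace norms.

The gain is meaningful only once the scales of $A$ and $\psi$ are fixed.

**Assumption 1 (Normalization).** The reasoning matrix satisfies $\|A\|\le1$. The activation $\psi$ is odd and 1-Lipschitz, and $|\psi|\le1$.

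This covers the cyclic shift and every other orthogonal matrix. It also covers $\tanh$ and the HardTanh $\psi(s)=\max\{-1,\min\{s,1\}\}$.

We call memory $\mu$ **$\eta$-recurrent** for a solution of (1) if $\limsup_{t\to\infty}|m_\mu(t)|\ge\eta$. Self-sustained retrieval of a cycle makes all its memories recurrent. Recurrence is a much weaker property, since it allows mixed states and irregular transitions.

## 3 Reasoning: the optimal matrix

### 3.1 Handovers: where the constant comes from

We begin with an informal calculation, which the proofs do not use. Suppose a retrieved memory drives its own coordinate of $z$ with weight $b_0\in[0,1)$ and that of its successor with weight $b_1$. The reduced map becomes
$$
Z\mapsto b_1\frac{Z-1}{Z-b_0}.
$$
It has a fixed point above one when $b_1\ge(1+\sqrt{1-b_0})^2$. For $b_0=0$ this is the threshold $4$. As $b_0\uparrow1$, both weights can approach one, and the matrix with only these two diagonals has norm close to $2$. The other entries are still free, and they can be used to lower the norm further.

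The next lemma, proved in Appendix 5.1, solves the resulting matrix problem. A *signed shift* of size $L$ is a matrix with $Ue_\nu=\pm e_{\nu+1}$, indices taken modulo $L$. Put
$$
\kappa(U)=\begin{cases}L\sin(\pi/2L),&\det U=1,\\ L\tan(\pi/2L),&\det U=-1.\end{cases}
$$

**Lemma 1.** Let $L\ge3$.

(a) Every signed shift of size $L$ satisfies $\|I+U\|_*=2L/\kappa(U)$.

(b) If an $L\times L$ matrix $B$ satisfies $|B_{\nu\nu}|+|B_{\nu+1,\nu}|\ge2\beta$ for all $\nu$ modulo $L$, then $\|B\|\ge\beta\kappa_L$.

### 3.2 The lower bound: no design does better

**Theorem 1.** For every $\eta>0$ there is $\delta>0$ with the following property. Let $N$, $P$ and $\varepsilon>0$ be arbitrary, let Assumption 1 hold, and let $\|C-I\|\le\delta$. If some solution of (1) has at least $R\ge3$ memories that are $\eta$-recurrent, then
$$
\kappa\ge R\sin\frac{\pi}{2R}-\eta .
$$
In particular, if the memories are orthogonal and $R\ge3$ overlaps fail to converge to zero, then $\kappa\ge\kappa_R$.

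The proof is in Appendices 5.2 and 5.3. It shows that at gains up to $\pi/2$ the network can keep only two memories active at a time. Each passage from one active pair to another forces, up to a small error, one of the inequalities in Lemma 1(b) with $\beta=1$. No column of $B$ is large enough to satisfy two of them. The recurrent memories must therefore lie on a single cycle, to which the lemma applies.

### 3.3 The construction: half a shift

For orthogonal memories, each line $\mathbb R\xi^\nu$ is invariant for $x$, whatever the matrix $A$. Leaving it requires a perturbation. We use the small correlations that random memories already have.

**Assumption 2 (Weakly correlated memories, with parameter $\delta$).** The empirical distribution of the vectors $(\xi_i^1,\dots,\xi_i^P)$, $i=1,\dots,N$, is within $\ell^1$-distance $\delta$ of the uniform distribution on $\{-1,1\}^P$. Moreover, $|C_{\nu,\nu+1}|\ge\delta^{3/2}$ for all $\nu$ modulo $P$.

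The first condition gives $|C_{\mu\nu}|\le\delta$ for $\mu\ne\nu$, and hence $\|C-I\|\le P\delta$. The *signed shift of the memories* is defined by $Ue_\nu=\operatorname{sign}(C_{\nu,\nu+1})\,e_{\nu+1}$.

**Theorem 2.** Let $\psi$ be HardTanh, let $U$ be a signed shift of size $P\ge3$, and let $\kappa>\kappa(U)$. There is a matrix $A$ with $\|A\|\le1$ such that, for every sufficiently small $\Delta>0$, the following holds for some $\delta_1,\varepsilon_1>0$.

Suppose that the memories satisfy Assumption 2 with $0<\delta\le\delta_1$, that their signed shift is $U$, and that $\varepsilon\log(1/\delta)\le\varepsilon_1$. Then, for every initial state in a set with nonempty interior, there are times $0=t_1<t_1'<t_2<t_2'<\cdots$ with
$$
t_n'-t_n\ge1,\qquad t_{n+1}-t_n'=\Delta,\qquad \Psi(x(t))=\pm\xi^{\,n\bmod P}\quad\text{on }[t_n,t_n'].
$$
At least one of these solutions is periodic.

The proof is in Appendix 5.4. The matrix $B=\kappa A$ is a small perturbation of $\kappa(U)\,U^{1/2}$, where the eigenvalue $-1$ of $U$, if present, is sent to zero. For three memories with positive correlations,
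$$
U^{1/2}=\frac13\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix},\qquad \kappa(U)=\frac32 .
$$

**Remark 1 (Random memories).** Fix $P\ge3$, draw all $\xi_i^\mu$ independently and uniformly, and let $N\to\infty$. The empirical frequencies fluctuate on the scale $N^{-1/2}$. The products $\xi_i^\nu\xi_i^{\nu+1}$ are centered and uncorrelated for different $\nu$, so $\sqrt N\,(C_{\nu,\nu+1})_\nu$ converges to a standard Gaussian vector. Hence Assumption 2 holds for $\delta=N^{-2/5}$ with probability tending to one, and $\mathbb P(\det U=1)\to1/2$. The condition on $\varepsilon$ becomes $\varepsilon\le\text{const}/\log N$. Both values of $\kappa(U)$ tend to $\pi/2$ as $P\to\infty$.

Theorems 1 and 2 and Remark 1 together give the exact threshold.

**Corollary.** Let $R\ge3$. Call $\kappa$ *feasible* if, for every $\delta>0$, some network (1) with gain $\kappa$ satisfies Assumption 1 and $\|C-I\|\le\delta$ and has a solution with at least $R$ memories that are $\tfrac12$-recurrent. The infimum of the feasible gains is $R\sin(\pi/2R)$.

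## 4 Conclusions

Replacing the shift by a matrix close to its square root lowers the gain needed for long cycles to $\pi/2$. For nearly orthogonal memories, no normalized matrix or activation and no timescale ratio lowers it further. Since $\kappa_R=\pi/2-\pi^3/(48R^2)+O(R^{-4})$, the largest number of recurrent memories grows like $\sqrt{\pi^3/(48(\pi/2-\kappa))}$ as $\kappa\uparrow\pi/2$.

The results concern the quadratic saliency in (1). The construction keeps $P$ fixed as $N$ grows, and its escape times diverge as the gain approaches the threshold. The lower bound covers exactly orthogonal memories, but we do not claim that it is attained for them. Finding the smallest gain for a prescribed escape time is a natural next problem.

## 5 Appendix

### 5.1 The matrix inequality: proof of Lemma 1

(a) Let $\chi$ be the product of the signs in $U$, so that $\det U=(-1)^{L-1}\chi$. The eigenvalues of $U$ are the $L$-th roots of $\chi$. Write them as $-e^{2iy}$ with $y\in[0,\pi)$, so that $e^{2iLy}=-\det U$. Since $I+U$ is normal, its singular values are the numbers $2\sin y$.

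If $\det U=1$, then $y=\pi(k+\frac12)/L$ for $0\le k<L$, and the singular values sum to $2/\sin(\pi/2L)$. If $\det U=-1$, then $y=\pi k/L$, and they sum to $2\cot(\pi/2L)$.

(b) Let $D$ contain the signs of the $2L$ entries in the hypothesis, with $\operatorname{sign}0=1$, and zeros elsewhere. Then $D=(I+U)D_0$, where $D_0$ is the diagonal part of $D$ and $U$ is a signed shift. Duality of the spectral and trace norms gives
$$
2\beta L\le\operatorname{tr}(D^\top B)\le\|B\|\,\|I+U\|_*\le 2L\|B\|/\kappa_L.\qquad\square
$$

### 5.2 The feature layer: at most two memories at a time

Let Assumption 1 hold and let $\|C-I\|\le\delta<1$. Write $x=\sum_\mu a_\mu\xi^\mu+x_\perp$, with $x_\perp$ orthogonal to all memories. Then
$$
\varepsilon\dot a_\mu=-a_\mu+z_\mu^2m_\mu,\qquad \varepsilon\dot x_\perp=-x_\perp,\qquad |m_\mu|\le1,\qquad |m|\le\sqrt{1+\delta}.
\tag{2}
$$
For an index set $S$, let $a_{S^c}$ denote $a$ with the coordinates in $S$ deleted. Derivatives of norms are understood as upper right derivatives.

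**Lemma 2.** If $|S|\le2$, then $|m_{S^c}|\le(1+\delta)|a_{S^c}|+\delta+2|x_\perp|_\infty$.

*Proof.* Take $S=\{1,2\}$ and $y=a_1\xi^1+a_2\xi^2$. For smaller $S$, set the missing coefficients in $y$ to zero. Because $\psi$ is odd and the memories are binary,
$$
\Psi(y)=g_1\xi^1+g_2\xi^2,\qquad g_{1,2}=\tfrac12\big[\psi(a_1+a_2)\pm\psi(a_1-a_2)\big],\qquad |g_1|+|g_2|\le1 .
\tag{3}
$$
The overlap vector of $\Psi(y)$ is $Cg$, with $g$ supported on $S$. Its part outside $S$ has norm at most $\delta$. The overlap vector of $\Psi(x)-\Psi(y)$ has norm at most
$$
\sqrt{1+\delta}\,N^{-1/2}|x-y|\le(1+\delta)|a_{S^c}|+2|x_\perp|_\infty.\qquad\square
$$

Until the end of Appendix 5.3, assume $P\ge3$, $\kappa\le\pi/2$ and $0<\delta\le1/100$. We say that a statement holds at *late times* if it holds from some time on, which may depend on the solution. Since $\kappa^2(1+\delta)<5/2$, equations (1) and (2) and Lemma 2 give at late times
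$$
|z|^2\le\tfrac52,\qquad |\dot z|\le4,\qquad |a|\le3,\qquad |m_{S^c}|\le|a_{S^c}|+5\delta\quad(|S|\le2).
\tag{4}
$$
In particular, $|z|$ and $\|B\|$ are at most $1.6$. For $|S|\le2$ it follows that
$$
\varepsilon\frac{d}{dt}|a_{S^c}|\le-|a_{S^c}|+\Big(\max_{\mu\notin S}z_\mu^2\Big)\big(|a_{S^c}|+5\delta\big).
\tag{5}
$$

Let $r=\min_{|S|=2}|a_{S^c}|$ be the norm of $a$ after its two largest entries in absolute value are deleted. The next lemma holds for every $\varepsilon>0$.

**Lemma 3.** Put $\tau=6\delta^{1/6}$. At late times $r\le\tau$, and for every $\mu$,
$$
|m_\mu|\le|a_\mu|+2\tau,\qquad \varepsilon\frac d{dt}|a_\mu|\le(z_\mu^2-1)|a_\mu|+5\tau .
\tag{6}
$$

*Proof.* Let $E_k$ be the $k$-th elementary symmetric polynomial in $a_1^2,\dots,a_P^2$, and let $E_k^\mu$ be the same polynomial with $a_\mu^2$ omitted. We use the identity
$$
\sum_{|S|=k}\Big(\prod_{\nu\in S}a_\nu^2\Big)|a_{S^c}|^2=(k+1)E_{k+1}.
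\tag{7}
$$
The cases $k=0,1,2$ give $r^6\le6E_3$. We show that $E_3$ becomes small.

Fix $\mu$, and let $r_\mu$ be the minimum of $|a_{(S\cup\{\mu\})^c}|$ over pairs $S$ not containing $\mu$. Then $r_\mu\le r$, and (4) gives
$$
|m_\mu|\le\sqrt{a_\mu^2+r_\mu^2}+5\delta .
\tag{8}
$$
Identity (7) with $a_\mu$ omitted gives $r_\mu^2E_2^\mu\le3E_3^\mu$. With $c_0=3/(2\sqrt2)$, the arithmetic–geometric mean inequality gives
$$
|a_\mu|\sqrt{a_\mu^2+r_\mu^2}\le\frac12\Big(\sqrt2\,a_\mu^2+\frac{a_\mu^2+r_\mu^2}{\sqrt2}\Big)=c_0\Big(a_\mu^2+\frac{r_\mu^2}3\Big).
$$
Since $E_3=a_\mu^2E_2^\mu+E_3^\mu$ and $|a_\mu|E_2^\mu\le 3\cdot81/2$, we obtain
$$
|a_\mu m_\mu|\,E_2^\mu\le c_0E_3+610\,\delta .
$$
By (2) and $|z|^2\le5/2$,
$$
\frac\varepsilon2\dot E_3=-3E_3+\sum_\mu z_\mu^2a_\mu m_\mu E_2^\mu
\le-\Big(3-\frac52c_0\Big)E_3+1600\,\delta\le-\frac13E_3+1600\,\delta .
$$
Thus $E_3\le5000\,\delta$ at late times, and $r^6\le30000\,\delta\le\tau^6$. Finally, (6) follows from (8), (2) and $5\delta\le\tau$. $\square$

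### 5.3 The reasoning layer: proof of Theorem 1

We may assume $\eta\le1/20$. We may also assume $\kappa\le\pi/2$, because $\kappa_R<\pi/2$.

**Lemma 4 (Handover).** If $\delta$ is small enough in terms of $\eta$ alone, the following holds for every solution with an $\eta$-recurrent memory. There are continuous functions $p_\mu(t)$ whose active sets $S(t)=\{\mu:p_\mu(t)\ge1\}$ satisfy, at late times:

1. $|S(t)|\le2$ and $\max_\mu p_\mu(t)>1$.
2. Every $\eta$-recurrent memory belongs to $S(t)$ for arbitrarily large $t$.
3. If $\lambda,\nu,\mu$ are distinct, $s<t$, $S(s)=\{\lambda,\nu\}$, $S(t)=\{\nu,\mu\}$, and $S(u)=\{\nu\}$ for $s<u<t$, then $|B_{\nu\nu}|+|B_{\mu\nu}|\ge2-\eta$.

*Proof.* Fix $\varepsilon_0\in(0,1]$ such that
$$
\frac{144\,\varepsilon_0}{\eta}<\frac\eta8,\qquad 3e^{-\eta^2/(256\varepsilon_0)}+\frac{45\,\varepsilon_0}\eta\le\frac\eta2,
$$
and require $\delta\le\varepsilon_0$. We measure activity by $z$ when $\varepsilon\le\varepsilon_0$, and by $a$ otherwise.

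**Case $\varepsilon\le\varepsilon_0$.** Put $\theta=1-\eta/4$, $\theta'=1-\eta/8$ and $p_\mu=|z_\mu|/\theta$.

Let $J$ be a fixed set with $|J|\le2$, and suppose that $|z_\mu|\le\theta'$ on a late interval $[s,t]$ for all $\mu\notin J$. Since $1-\theta'^2\ge\eta/8$, (4) and (5) give
$$
|m_{J^c}(u)|\le3e^{-\eta(u-s)/(8\varepsilon)}+45\delta/\eta,\qquad s\le u\le t.
\tag{9}
$$
Integrating the equation for $z$ then yields
$$
\Big|z(t)-e^{-(t-s)}z(s)-\sum_{\nu\in J}Be_\nu\int_s^te^{-(t-u)}m_\nu(u)\,du\Big|\le\frac{72(\varepsilon+\delta)}\eta<\frac\eta8 .
\tag{10}
$$

*Property 1.* The inequality $3\theta^2>5/2$ gives $|S(t)|\le2$. Suppose $|z(s)|_\infty\le\theta$ at a late time $s$. By (10) with $J=\emptyset$, there can be no first later time at which $|z|_\infty=\theta'$. Then (9) gives $\limsup|m|\le\eta/2$, so no memory is $\eta$-recurrent. This is a contradiction.

*Property 2.* Suppose $\mu\notin S(t)$ at a late time $t$. Since $|\dot z|\le4$, we may apply (9) on $[t-\eta/32,t]$ with $J=S(t)$. This gives $|m_\mu(t)|\le\eta/2$.

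*Property 3.* Let $F(v)=|v_\nu|+|v_\mu|$. At time $t$ we have $F(z(t))\ge2\theta$. At time $s$ we have $|z_\lambda|\ge\theta$, and therefore
$$
F(z(s))\le\sqrt{2(5/2-\theta^2)}<1.8 .
$$
Apply (10) with $J=\{\nu\}$. Since $F$ is a seminorm and $|m_\nu|\le1$,
$$
2-\eta/2\le\max\{F(z(s)),\,F(Be_\nu)\}+\eta/4 .
$$
As $1.8<2-\eta$, we conclude that $F(Be_\nu)\ge2-\eta$.

**Case $\varepsilon>\varepsilon_0$.** Define
$$
H=\frac\eta4,\qquad h=\frac H3e^{-3/\varepsilon_0},\qquad T_0=\log\frac{16}\eta,\qquad K=\frac{T_0}{\varepsilon_0}+\frac4\eta\log\frac6h .
$$
These constants depend only on $\eta$. Take $\delta$ so small that
$$
9\delta\le h,\qquad 20\tau/\eta<h/2,\qquad 5\tau e^{3K/2}<h ,
$$
and put $p_\mu=|a_\mu|/h$.

*Property 1.* Lemma 3 and $\tau<h$ give $|S(t)|\le2$. Suppose $|a(s)|_\infty\le h$ at a late time $s$. Then $|a(s)|\le2h$ by Lemma 3. On $[s,s+2]$, inequality (5) with $S=\emptyset$ gives
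$$
|a|\le(2h+9\delta)e^{3/\varepsilon_0}\le H,\qquad |m|\le2H .
$$
Hence $|z(s+2)|\le1.6e^{-2}+3.2H<1/2$. The solution cannot leave the region $\{|a|\le H,\ |z|\le1/2\}$ afterwards, because there
$$
\varepsilon\tfrac d{dt}|a|\le-|a|+H/2,\qquad \tfrac d{dt}|z|\le-|z|+3.2H .
$$
Thus $|m|\le\eta/2$ from then on, a contradiction.

*Property 2.* If $\mu\notin S(t)$, then (6) gives $|m_\mu(t)|\le h+2\tau\le\eta/2$.

*Property 3.* We first show that the interval $[s,t]$ is long. At time $s$ the two largest amplitudes are those of $\lambda$ and $\nu$, so $|a_\mu(s)|\le\tau$. By (6),
$$
h\le|a_\mu(t)|\le5\tau e^{3(t-s)/(2\varepsilon)} .
$$
Consequently
$$
t-s>K\varepsilon\ge T_0+\frac{4\varepsilon}\eta\log\frac6h .
\tag{11}
$$

On $[s,t]$ we have $|a_\nu|\ge h$, and every other amplitude is at most $h$ in absolute value. Lemma 3 and (4) give $|m_{\{\nu\}^c}|\le3h$. For every index $j$ and every $u\in[s+T_0,t]$, it follows that
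$$
|z_j(u)|\le1.6e^{-T_0}+|B_{j\nu}|+5h\le|B_{j\nu}|+\eta/4 .
$$
Suppose $|B_{j\nu}|<1-\eta/2$ for some $j\in\{\nu,\mu\}$. Then $z_j^2\le1-\eta/4$ on $[s+T_0,t]$. By (6) and (11),
$$
|a_j(t)|\le3\cdot\frac h6+\frac{20\tau}\eta<h .
$$
This contradicts $j\in S(t)$. Hence $|B_{\nu\nu}|$ and $|B_{\mu\nu}|$ are both at least $1-\eta/2$. $\square$

*Proof of Theorem 1.* Call $\mu\neq\nu$ a *successor* of $\nu$ if $|B_{\nu\nu}|+|B_{\mu\nu}|\ge2-\eta$. If $\nu$ had two successors $\mu$ and $\mu'$, the Cauchy–Schwarz inequality would give
$$
3.9\le4-2\eta\le2|B_{\nu\nu}|+|B_{\mu\nu}|+|B_{\mu'\nu}|\le\sqrt6\,\kappa<3.85 .
$$
So $\nu$ has at most one successor, which we denote by $\nu^+$.

Consider only late times. For each pair $Q$, the set $\{t:S(t)=Q\}$ is closed. These finitely many sets are disjoint, so the active pair changes only finitely often in bounded time. On each interval of their complement, property 1 shows that $S(t)$ is a constant singleton. By continuity, this singleton is contained in the pairs that are active at the endpoints.

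List the active pairs in order of appearance, deleting consecutive repetitions, as $Q_0,Q_1,\dots$. By property 2 and $R\ge3$, the list is infinite, and each recurrent memory lies in infinitely many $Q_k$.

Between the last occurrence of $Q_k$ and the first occurrence of $Q_{k+1}$, the active set is a singleton $\{\nu_k\}\subset Q_k\cap Q_{k+1}$. Property 3 gives
$$
Q_{k+1}=\{\nu_k,\nu_k^+\}.
$$
Now $\nu_{k+1}\in Q_{k+1}$, and $\nu_{k+1}=\nu_k$ would imply $Q_{k+2}=Q_{k+1}$. Hence $\nu_{k+1}=\nu_k^+$.

The sequence $(\nu_k)$ therefore ends in a cycle of the successor map. This cycle contains every recurrent memory, so its length $L$ is at least $R$. Lemma 1(b), applied to the corresponding principal submatrix of $B$, gives
$$
\kappa\ge\|B\|\ge(1-\eta/2)\kappa_L\ge\kappa_R-\eta .
$$
For orthogonal memories, let $\eta\to0$. $\square$

### 5.4 The square root of the shift: proof of Theorem 2

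#### 5.4.1 Choice of the matrix

The eigenvalues $e^{i\varphi}$ of $U$, with $\varphi\in(-\pi,\pi]$, are simple. Its unit eigenvectors have all entries of modulus $P^{-1/2}$. For $q\in[0,1]$, let $U_q$ have the same eigenvectors, with eigenvalue $e^{iq\varphi}$ if $|\varphi|<\pi$ and eigenvalue $0$ if $\varphi=\pi$. This is a real matrix of norm one.

Put $f_n=U^{n-1}e_1=\pm e_{n\bmod P}$. Then
$$
f_n^\top U_qf_n=G(q),\qquad f_{n+1}^\top U_qf_n=G(1-q),\qquad G(q)=\frac1P\sum_{|\varphi|<\pi}\cos(q\varphi).
$$
The function $G$ is strictly decreasing on $[0,1]$, and $G(1/2)=1/\kappa(U)$ by Lemma 1(a).

Each column of $\kappa(U)U_{1/2}$ has squared norm at most $\pi^2/4$. This is clear if $\det U=1$. If $\det U=-1$, exactly one eigenvalue has been removed, and the squared norm is
$$
P(P-1)\tan^2\frac\pi{2P}\le\frac{\pi^2}4\cdot\frac{1-1/P}{1-\pi^2/(4P^2)}\le\frac{\pi^2}4 .
$$
Thus $\kappa(U)U_{1/2}f_n$ equals $f_n+f_{n+1}$ plus a vector that is orthogonal to both and has norm at most $\sqrt{\pi^2/4-2}<0.69$.

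Choose $\kappa'\in(\kappa(U),\kappa]$ close to $\kappa(U)$, with $\kappa'\le1.8$. This is possible because $\kappa(U)\le\sqrt3$. Let $q_0>1/2$ solve $\kappa'G(q_0)=1$, and define $\rho>0$ by $\kappa'G(1-q_0)=1+8\rho$. Take $q$ slightly larger than $q_0$, and set $B=\kappa'U_q$ and $A=B/\kappa$. By continuity, these choices can be made so that
$$
Bf_n=(1-\gamma)f_n+bf_{n+1}+v_n,\qquad v_n\perp f_n,f_{n+1},
\tag{12}
$$
with
$$
0<\gamma\le\rho^2/4,\qquad 1+8\rho\le b\le1.1,\qquad |v_n|\le0.7 .
$$

Fix $0<\Delta\le\rho/8$ and put $\omega=\gamma\Delta/24$. Below, constants in $O(\cdot)$ depend only on $P$, $B$ and $\Delta$. Both $\delta$ and $\varepsilon\log(1/\delta)$ are taken small in terms of these quantities.

Let $\zeta^n=\sqrt N\,Mf_n=\pm\xi^{n\bmod P}$, and define
$$
\mathcal E_n=\big\{(x,z):\ 1\le\zeta_i^nx_i\le2\ \text{ for all } i,\quad |z-Bf_{n-1}|\le\rho\big\}.
$$
We prove the following claim: a solution starting in $\mathcal E_n$ has $\Psi(x)=\zeta^n$ on an interval $[0,T]$ with $T\ge1$, and lies in $\mathcal E_{n+1}$ at time $T+\Delta$.

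Relabeling the memories and changing their signs preserves (1), provided $z$ and $B$ are transformed accordingly. We may therefore assume $f_n=e_1$ and $f_{n+1}=e_2$. The definition of $U$ then gives
$$
\delta^{3/2}\le c:=C_{12}\le\delta .
$$
Along the solution we have $|z|\le2$, $|\dot z|\le4$ and $a=O(1)$. Also $|x_\perp(0)|_\infty=O(1)$.

#### 5.4.2 Exact retrieval

Solve (1) with $m$ frozen at $Ce_1$, which is its value when $\Psi(x)=\xi^1$. Then
$$
z(t)=BCe_1+e^{-t}\big(z(0)-BCe_1\big).
$$
By (12), $z_1(0)\ge1+7\rho$, and $z_1$ decreases toward $1-\gamma+O(\delta)$. Let $T$ be the time at which $z_1=1+\omega$. It depends continuously on the initial state, and
$$
e^{-T}\le\frac{2\gamma}{7\rho}\le\frac\rho{14}.
$$
Hence $T\ge1$ and $|z(T)-Be_1|\le\rho/2$.

The variables $y_i=\xi_i^1x_i$ satisfy $\varepsilon\dot y_i=-y_i+z_1^2+O(\delta)$. Since $z_1\ge1+\omega$ on $[0,T]$, they remain at least one. The frozen solution is therefore the true solution, and $\Psi(x)=\xi^1$ on $[0,T]$.

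We have $e^{-T/\varepsilon}\le\delta^2$, so $|x_\perp|_\infty=O(\delta^2)$ from time $T$ on. Moreover,
$$
a_1(T)\ge1-O(\delta),\qquad a_\mu(T)=O(\delta)\ \ (\mu\ne1),\qquad a_2(T)\ge c/2 .
\tag{13}
$$
For the last bound, note that $\varepsilon\dot a_2=-a_2+z_2^2c$ and that $z_2\ge1$ on $[T-\rho,T]$. This gives $a_2(T)\ge c(1-e^{-\rho/\varepsilon})-O(\delta^2)$.

#### 5.4.3 The transition

On $[T,T+\Delta]$ we have $|z-Be_1|\le\rho$. Writing $\alpha_\mu=z_\mu^2$, we obtain
$$
1+14\rho\le\alpha_2\le1.44,\qquad \alpha_2-\alpha_1\ge10\rho,\qquad \alpha_\mu\le9/16\quad(\mu\ge3).
$$
Lemma 2 with $S=\{1,2\}$, together with (2) and (13), shows that $a_\mu=O(\delta)$ and $m_\mu=O(\delta)$ for $\mu\ge3$ throughout this interval. We need three estimates for the other two overlaps:
$$
m_{1,2}=\tfrac12\big[\psi(a_1+a_2)\pm\psi(a_1-a_2)\big]+O(\delta);
\tag{14}
$$
$$
m_1=a_1+ca_2+O(\delta^2),\quad m_2=a_2+ca_1+O(\delta^2)\qquad\text{if }|a_1|+|a_2|\le\tfrac34;
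\tag{15}
$$
$$
m_2\ge c\,\psi(a_1)-O(\delta^2)\qquad\text{if }a_2\ge0 .
\tag{16}
$$
Estimate (14) follows from (3). In (15) no neuron is saturated, so $m=Ca$.

To prove (16), discard $x_\perp$ at a cost $O(\delta^2)$. Since $\psi$ is nondecreasing, replacing $a_2$ by zero can only decrease $m_2$. What remains is $c\,\psi(a_1)$ plus the empirical mean of
$$
\sigma\longmapsto\sigma_2\Big[\psi\Big(a_1\sigma_1+\sum_{\mu\ge3}a_\mu\sigma_\mu\Big)-\psi(a_1\sigma_1)\Big],\qquad\sigma\in\{-1,1\}^P .
$$
This function is $O(\delta)$ and has mean zero under the uniform distribution. By Assumption 2, its empirical mean is $O(\delta^2)$.

*Step 1: the successor keeps its sign.* If $c/8\le a_2\le1/4$ and $-a_2\le a_1\le1/2$, then (15) and $c\ge\delta^{3/2}$ give
$$
\varepsilon\dot a_2\ge\big(\alpha_2(1-c)-1\big)a_2-O(\delta^2)\ge\rho\,a_2 .
\tag{17}
$$
We claim that the solution stays in the region $\{a_2\ge c/8,\ a_1+a_2\ge0\}$. By (13), it starts in the interior. The vector field points strictly inward on each part of the boundary:

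- If $a_2=c/8$ and $a_1\le1/2$, use (17).
- If $a_2=c/8$ and $a_1\ge1/2$, then (16) gives $\varepsilon\dot a_2\ge-c/8+c/2-O(\delta^2)>0$.
- If $a_1=-a_2$ and $a_2\le1/4$, then (15) gives $\varepsilon(\dot a_1+\dot a_2)=(\alpha_2-\alpha_1)(1-c)a_2+O(\delta^2)>0$.
- If $a_1=-a_2$ and $a_2\ge1/4$, then (14) gives $\varepsilon(\dot a_1+\dot a_2)=\tfrac12(\alpha_2-\alpha_1)\psi(2a_2)+O(\delta)>0$.

*Step 2: the current memory decays.* By (14), $|m_1|+|m_2|\le1+O(\delta)$. Since $P\ge3$, (12) gives $|B_{12}|\le0.7\le1-\gamma=B_{11}$. Therefore
$$
\dot z_1\le-z_1+1-\gamma+O(\delta).
$$
For $t\in[T+\Delta/4,T+\Delta]$ this yields
$$
0<z_1(t)\le1+\omega-\gamma\Delta/8+O(\delta)\le1-\omega .
$$
Estimate (14) also gives $|m_1|\le|a_1|+O(\delta)$. On the same interval, then,
$$
\varepsilon\frac d{dt}|a_1|\le-\omega|a_1|+O(\delta).
$$
If $\varepsilon\log(1/\delta)\le\omega\Delta/4$, it follows that $a_1=O(\delta)$ on $[T+\Delta/2,T+\Delta]$.

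*Step 3: the successor saturates.* On $[T+\Delta/2,T+\Delta]$ we have $\varepsilon\dot a_2\ge\rho a_2$ whenever $a_2\le1+\rho$. For $a_2\le1/4$ this is (17), which applies by Steps 1 and 2. For $1/4\le a_2\le1+\rho$, (14) gives
$$
\varepsilon\dot a_2\ge\Big(\frac{1+14\rho}{1+\rho}-1\Big)a_2-O(\delta)\ge\rho\,a_2 .
$$
Starting from at least $c/8$, the amplitude $a_2$ thus reaches $1+\rho$ within time $(\varepsilon/\rho)\log(16/c)$. This is at most $\Delta/2$ when $\varepsilon\log(1/\delta)$ is small. It then stays at or above $1+\rho$ until $T+\Delta$. Also $a_2\le1.44$ throughout, by (2) and (13).

At time $T+\Delta$ we therefore have
$$
\xi_i^2x_i=a_2+O(\delta)\in[1,2]\quad\text{for all }i,\qquad |z-Be_1|\le\rho .
$$
The solution lies in $\mathcal E_{n+1}$, which proves the claim.

#### 5.4.4 Iteration and periodicity

By induction, every solution starting in $\mathcal E_1$ retrieves the memories in the order stated in Theorem 2. The maps $\mathcal E_n\to\mathcal E_{n+1}$ constructed above are continuous. Since $U^{2P}=I$, we have $\mathcal E_{2P+1}=\mathcal E_1$, and this set is compact and convex with nonempty interior. By Brouwer's theorem, the composition of $2P$ consecutive maps has a fixed point. The solution through that point is periodic. $\square$
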